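# Sharp Limits on Propensity Containment by Laplacian Gain Design in Directed Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity formation-containment control requires each follower to weight the leaders that can reach it in proportion to prescribed factors. The known solution runs one observer per leader, whereas classical Laplacian containment needs a single vector per agent. This paper determines how closely Laplacian containment can match the prescribed proportions when its scalar gains are optimized with full knowledge of a fixed directed graph. The error is measured by the distortion, the largest factor by which a prescribed ratio of two weights is missed. Over all graphs with $M\ge2$ leaders, the worst optimal distortion is exactly $2^{M-2}$. Over all graphs with $N$ followers, with relaying leaders counted as followers, it is $2^{(1+o(1))\sqrt N}$. Both lower bounds hold on acyclic networks in which every follower has two neighbors. If each follower may run several observers with nonnegative scalar gains, then $\Theta(M/\log M)$ observers are necessary and sufficient to guarantee distortion polynomial in $M$ on every graph.

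## I. Introduction

Containment control steers a group of followers into the convex hull of several leaders [1], [2]. Under the classical protocol, each follower averages what it receives from its neighbors. Its limit is a convex combination of the leaders whose coefficients are determined by the graph Laplacian. The same coefficients, called normalized levels of influence, are used for heterogeneous leaders in [3].

Cao, Wang and Liu [4] observed that these coefficients may not suit the task and may leave some leaders unused. They proposed propensity formation-containment control (PFCC). Each leader announces a positive factor, and each follower must weight all leaders that have a path to it in proportion to their factors. The solution in [4] distributes a dictionary of leaders and maintains a separate observer for each of them.

It is natural to ask whether this machinery can be removed. The Laplacian coefficients depend on the gains placed on the edges, and a designer is free to tune those gains. Khan, Kar and Moura [5] designed gains that approximate a prescribed limit by multi-objective optimization. Salami, Ying and Sayed [6] studied which limits can be imposed in a given weakly connected network. For stationary leaders and strongly connected followers, Chatterjee and Kalaimani [7] obtained the exact average of the leaders by adapting push-sum [8]. For the related problem of a random walk with *unit* gains, Aksoy, Chung and Peng [9] studied how uneven the stationary distribution of a directed graph can be. We know of no earlier determination of the worst-case error that remains after the gains have been optimized.

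This paper determines that error. The main contributions are as follows.

1) With $M\ge2$ leaders, the optimal distortion is at most $2^{M-2}$ on every directed graph. An explicit network with fewer than $M^3$ followers attains this value (Theorem 1).

2) With $N$ followers, including any relaying leaders, the worst optimal distortion is $2^{(1+o(1))\sqrt N}$ (Theorem 2). Unit gains can give $2^{\Omega(N\log N)}$. The main step is a result on random walks: every acyclic directed graph on $N$ vertices admits transition probabilities under which each vertex reaches each of its descendants with probability at least $2^{-(1+o(1))\sqrt N}$.

3) With $b<M$ observers per follower and nonnegative scalar gains, the worst optimal distortion lies between $2^{\lfloor (M-1)/(2b-1)\rfloor}/M$ and $2^{\lceil M/b\rceil-2}$ (Theorem 3). Within this class, accepting polynomial distortion reduces the worst-case observer count of [4] by only a logarithmic factor.

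The proof of the second result borrows from the theory of distance and reachability preservers. Consistent tie-breaking, which makes two paths separate at most once, follows Coppersmith and Elkin [10]. The use of three mutually crossing paths, and its connection with the Ruzsa–Szemerédi problem, comes from [11], [12]. Those works count the edges needed to connect given pairs. Here one set of transition probabilities must serve all pairs at once, and the scarcity of such triples is derived from a perturbation of an optimal solution.

Section II gives the background and formulates the problem. Section III proves the three results. Section IV works out two examples, and Section V concludes.

## II. Preliminaries

### A. Notation

Logarithms have base 2, and an entropy term with zero mass is zero. The $q$-th unit vector is $e_q$, and $z^q$ is the $q$-th entry of a vector $z$. The integers modulo $m$ are denoted by $\mathbb Z_m$. Unless stated otherwise, $o(1)$ and $O(\cdot)$ refer to $N\to\infty$ and are uniform over all graphs.

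### B. Background Knowledge

Let $\Gamma$ be a simple undirected graph whose finite vertex set carries a positive probability measure $\mu$. The *measure* of an edge set is the probability that two independent samples from $\mu$ form one of its edges. Write $\rho(\Gamma)$ for the measure of all edges, and $\tau(\Gamma)$ for the probability that three independent samples are pairwise adjacent.

**Lemma 1** (Goodman's Inequality [13] and Triangle Removal [14]).

1) $\tau(\Gamma)\ge\rho(\Gamma)(2\rho(\Gamma)-1)$.

2) For every $\delta>0$ there is $\gamma>0$, independent of $\Gamma$ and $\mu$, with the following property. If $\tau(\Gamma)<\gamma$, then deleting an edge set of measure at most $\delta$ makes $\Gamma$ triangle-free.

These statements are usually given for uniform $\mu$. To obtain the weighted versions, replace each vertex by a large number of copies, asymptotically proportional to its measure. For 2), apply the uniform statement with $\delta/4$, and delete an original edge if at least one third of its copies were deleted.

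**Lemma 2** (Binary Entropy Bound [15]). For $x,y\ge0$,
$$x\log\frac{x+y}{x}+y\log\frac{x+y}{y}\le2\sqrt{xy}.$$

### C. Problem Formulation

Consider a fixed directed graph $\mathcal G$ with a set $\mathbb F$ of $N$ followers and a set $\mathbb L$ of $M$ formation leaders. Follower $i$ receives information from its neighbor set $\mathcal N_i$. Its set $\mathcal I_i$ of *influential formation leaders* (IFLs) consists of the leaders with a directed path to $i$. For a leader $q$, put $\mathcal I_q=\{q\}$. The tracking leader of [4] translates all targets equally and is omitted.

**Assumption 1.** Every follower has at least one IFL.

**Assumption 2.** No edge of $\mathcal G$ enters a formation leader.

**Remark 1.** Assumption 2 is a convention that accommodates the transit leaders of [4]. Split a leader $q$ that hears other formation leaders into a leader without neighbors and a relay. The relay hears $q$ and takes over all former edges of $q$. The IFL sets of the original followers do not change. Relays are counted among the $N$ followers. Our lower bounds use no transit leaders.

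Each leader has a propensity factor $\vartheta_q>0$. PFCC requires follower $i$ to track the combination of the leaders with coefficients
$$\alpha_i^q=\frac{\vartheta_q}{\sum_{r\in\mathcal I_i}\vartheta_r},\qquad q\in\mathcal I_i .$$

**Definition 1** (Laplacian Weights). Gains $a_{ij}\ge0$, $j\in\mathcal N_i$, are *admissible* if every follower is reached from some leader along edges of positive gain. Their weight vectors $w_i\in\mathbb R^M$ solve
$$\sum_{j\in\mathcal N_i}a_{ij}(w_j-w_i)=0\quad(i\in\mathbb F),\qquad w_q=e_q\quad(q\in\mathbb L).\tag{1}$$

The solution is unique and consists of probability vectors [3, Lemma 1]. They are the rows of the usual containment matrix $-\mathcal L_1^{-1}\mathcal L_2$. Equivalently, $w_i^q$ is the probability that a walk from $i$, moving to neighbors with probabilities proportional to the gains, ends at $q$. In particular, $w_i^q=0$ for $q\notin\mathcal I_i$.

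**Definition 2** (Distortion). The distortion of the weights is
$$\kappa=\max_{i\in\mathbb F}\ \max_{q,r\in\mathcal I_i}\frac{w_i^q/\vartheta_q}{w_i^r/\vartheta_r},$$
with $\kappa=\infty$ if some IFL does not receive a positive weight. Let $\kappa^*(\mathcal G)$ be its infimum over all admissible gains.

Thus $\kappa=1$ means that the PFCC coefficients are met exactly. In general, $\alpha_i^q/\kappa\le w_i^q\le\kappa\alpha_i^q$.

**Problem 1.** Determine how large $\kappa^*(\mathcal G)$ can be in terms of $M$ and $N$, and how far additional observers can reduce it.

## III. Main Results

### A. Exact Dependence on the Number of Leaders

We first remove the propensity factors and the directed cycles from the design problem. The first reduction is a Doob transform.

**Lemma 3.** Let $c_{ij}$ be admissible gains, and let nonnegative vectors $z_i$ satisfy
$$z_i=\sum_{j\in\mathcal N_i}c_{ij}z_j\quad(i\in\mathbb F),\qquad z_q=e_q\quad(q\in\mathbb L).\tag{2}$$
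Put $\varphi_i=\sum_q\vartheta_qz_i^q$. Then the gains $a_{ij}=c_{ij}\varphi_j$ are admissible, have weights $w_i^q=\vartheta_qz_i^q/\varphi_i$, and have distortion
$$\max_{i\in\mathbb F}\max_{q,r\in\mathcal I_i}z_i^q/z_i^r .$$
Moreover, $\kappa^*(\mathcal G)$ does not depend on the propensity factors.

*Proof:* Admissibility gives $\varphi_i>0$. By (2), $\sum_ja_{ij}=\varphi_i$ and $\sum_ja_{ij}w_j^q=\vartheta_qz_i^q=\varphi_iw_i^q$. This is (1).

For the last claim, take any admissible gains and normalize each row to sum to one. Their weights then satisfy (2). Applying the construction with the numbers $\vartheta'_q/\vartheta_q$ gives gains whose distortion for $\vartheta'$ equals the original distortion for $\vartheta$. ∎

**Lemma 4.** Let $\bar{\mathcal G}$ be the acyclic graph obtained by contracting each strongly connected component of followers to one follower. Then $\kappa^*(\mathcal G)\le\kappa^*(\bar{\mathcal G})$.

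*Proof:* Contraction preserves IFL sets. Take gains $\bar a$ of finite distortion on $\bar{\mathcal G}$. Put unit gains inside each component $C$, and let $(\nu_i)_{i\in C}$ be a positive left null vector of its internal Laplacian. For each edge from $D$ to $C$ in $\bar{\mathcal G}$, select one original edge from some $j_{CD}\in D$ to some $i_{CD}\in C$. Give it gain $\varepsilon\bar a_{CD}/\nu_{i_{CD}}$, and give all remaining edges gain zero. These gains are admissible.

Multiply (1) by $\nu_i$ and sum over $i\in C$. The internal terms cancel, leaving
$$\sum_D\bar a_{CD}\,(w_{j_{CD}}-w_{i_{CD}})=0.\tag{3}$$
The weights are bounded. By (1), every limit point as $\varepsilon\to0$ is constant on each component. By (3), these constants are the unique weights of $\bar a$. Hence the distortion tends to that of $\bar a$. ∎

The lower bounds of Theorems 1 and 2 use the following network.

**Definition 3** (Ring Module). Let $m\ge2$. Take base agents $(0,j)$ and leaders $q_j$, indexed by $j\in\mathbb Z_m$, such that $q_j$ is an IFL of $(0,l)$ exactly when $l=j$. The ring module consists of the followers $(t,j)$ for $1\le t\le m-1$ and $j\in\mathbb Z_m$. The only neighbors of $(t,j)$ are $(t-1,j)$ and $(t-1,j+1)$.

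**Lemma 5.** Suppose that the distortion is finite, and put $z_i^q=w_i^q/\vartheta_q$. Let $\Lambda$ be a linear functional that is positive on the base vectors $z_{0,j}$. Define
$$\Pi_t=\prod_{j\in\mathbb Z_m}\frac{\Lambda(z_{t,j})^2}{z_{t,j}^{q_j}\,z_{t,j}^{q_{j+t}}}.$$
Then $\Pi_{m-1}\ge4^{m(m-1)}\Pi_0$.

*Proof:* Write $z_{t,j}=a\,z_{t-1,j}+a'z_{t-1,j+1}$, where the real numbers $a,a'$ depend on $(t,j)$. Since $t\le m-1$, leader $q_j$ reaches only the first neighbor, and $q_{j+t}$ reaches only the second. Hence
$$z_{t,j}^{q_j}=a\,z_{t-1,j}^{q_j},\qquad z_{t,j}^{q_{j+t}}=a'z_{t-1,j+1}^{q_{j+t}}.$$
Finite distortion forces $a,a'>0$, so $\Lambda$ is positive on every layer. The arithmetic-geometric mean inequality gives
$$\Lambda(z_{t,j})^2\ge4aa'\,\Lambda(z_{t-1,j})\,\Lambda(z_{t-1,j+1}).$$
The factor $aa'$ cancels in each quotient. Multiplying over $j$ yields $\Pi_t\ge4^m\Pi_{t-1}$. ∎

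**Theorem 1.** Let $M\ge2$. Every graph with $M$ leaders satisfying Assumptions 1 and 2 has $\kappa^*(\mathcal G)\le2^{M-2}$. Equality holds for an acyclic graph with fewer than $M^3$ followers, each having two neighbors.

*Proof:* For the upper bound, Lemma 4 lets us assume that $\mathcal G$ is acyclic. At each follower $i$, choose an inclusion-minimal family of neighbors whose IFL sets cover $\mathcal I_i$. Set $c_{ij}=1$ for these neighbors and $c_{ij}=0$ for the others, and define $z_i$ by (2). Then $z_i^q\ge1$ for $q\in\mathcal I_i$.

We show by induction along the graph that
$$z_i^q\le2^{\max\{|\mathcal I_i|-2,\,0\}}.$$
Let $m=|\mathcal I_i|$, and let $d$ be the size of the cover. If $q$ lies in just one chosen set, the bound is inherited. Otherwise, note that each chosen set contains a leader belonging to no other chosen set. Every chosen set containing $q$ therefore has between $2$ and $m-d+1$ elements. It follows that $z_i^q\le d\,2^{m-d-1}\le2^{m-2}$. Lemma 3 now gives the upper bound.

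For $M=2$ the lower bound is trivial, so let $M\ge3$ and $m=M-1$. For each unordered pair $\{q,r\}$ of leaders, create a follower $u_{qr}$ that hears exactly $q$ and $r$. For each $r$, build a ring module on the $m$ base agents $u_{qr}$, $q\ne r$, with $q$ as the leader associated with $u_{qr}$. The number of followers is $\binom M2+M(M-1)(M-2)<M^3$.

Take any gains of finite distortion $\kappa$, and apply Lemma 5 to module $r$ with $\Lambda(z)=z^r$. Then
$$\kappa^{2m}\ge\Pi_{m-1}\ge4^{m(m-1)}\prod_{q\ne r}\bigl(z_{u_{qr}}^r/z_{u_{qr}}^q\bigr)^2 .$$
Multiply over all $r$. Each ratio appears together with its reciprocal, so $\kappa^{2mM}\ge4^{m(m-1)M}$. Thus $\kappa\ge2^{M-2}$. ∎

### B. Sharp Dependence on the Number of Followers

When the leaders are numerous, a much better design exists. It rests on the next statement.

**Proposition 1.** Every acyclic directed graph on $N$ vertices admits numbers $p_e\ge0$, summing to at most one over the edges leaving each vertex, with the following property. Whenever $t$ is reachable from $s$, some path $\pi$ from $s$ to $t$ satisfies
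$$\prod_{e\in\pi}p_e\ge2^{-(1+o(1))\sqrt N}.$$

We choose $p$ by minimizing a smoothed maximum of the path costs. Lemma 6 bounds the optimal cost by an entropy. Lemma 7 shows that three of the chosen paths rarely separate pairwise. Lemma 8 deduces that almost all of the entropy comes from two-way branchings.

Put
$$\lambda=\log N+2,\qquad T=N^{1/4},\qquad K=\lambda^3 .$$
Let $\Omega$ be the set of pairs $(s,t)$ with $s\neq t$ and $t$ reachable from $s$. We may assume that $\Omega$ is nonempty. Give edge $e$ the length $-\log p_e\in[0,\infty]$, and let $D_p(\omega)$ be the resulting distance for $\omega\in\Omega$. Fix a minimizer $p$ of
$$\Phi(p)=\sum_{\omega\in\Omega}2^{D_p(\omega)/T}.$$
A minimizer with finite value exists, because the feasible set is compact and $\Phi$ is continuous into $(0,\infty]$ and finite somewhere.

Number the edges. For each $\omega$, let $\pi_\omega$ be the shortest path that minimizes $\sum_{e\in\pi}2^{\operatorname{index}(e)}$ among all shortest paths. This choice is unique, and each of its subpaths is the choice for its own endpoints. By acyclicity, two chosen paths that share two vertices therefore share the segment between them. Say that two paths *split* at $v$ if they leave $v$ along different edges. Then

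$$\text{two chosen paths split at no more than one vertex.}\tag{4}$$

Give $\Omega$ the probability measure $\mu(\omega)=2^{D_p(\omega)/T}/\Phi(p)$, with expectation $\mathbb E$. Let $f_e$ be the probability that $\pi_\omega$ uses $e$, and let $F_v$ be the sum of $f_e$ over the edges leaving $v$. For any directed path $P$, let $\sigma(\omega,P)$ be the length of $\pi_\omega$ between its first and last vertices on $P$. Put $\sigma(\omega,P)=0$ if the paths do not meet.

**Lemma 6.**

1) If $F_v>0$, then $p_e=f_e/F_v$ on the edges leaving $v$. Moreover,
$$\max_\omega D_p(\omega)\le\sum_v\ \sum_{e\text{ leaving }v}f_e\log\frac{F_v}{f_e}+2T\log N.\tag{5}$$

2) Every directed path $P$ satisfies $\mu\{\omega:\sigma(\omega,P)\ge T\}\le2\lambda/T$.

*Proof:* 1) The function
$$\tilde\Phi(p')=\sum_\omega\prod_{e\in\pi_\omega}(p'_e)^{-1/T}$$
is at least $\Phi(p')$ and equals it at $p$. So $p$ also minimizes $\tilde\Phi$. This function strictly decreases in the coordinates with $f_e>0$ and does not depend on the others. The whole unit budget of $v$ is therefore spent on edges with $f_e>0$. Their partial derivatives $-\Phi(p)f_e/(Tp_e)$ must agree, which gives $p_e=f_e/F_v$.

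The double sum in (5) is thus $\mathbb E D_p$. Since $|\Omega|\le N^2$,
$$\max_\omega D_p(\omega)\le T\log\Phi(p)=\mathbb ED_p+T\,\mathbb E\log\frac1{\mu(\omega)}\le\mathbb ED_p+2T\log N .$$

2) At each vertex of $P$ except the last, divide all outgoing probabilities by $N$, and then add $1-1/N$ to the next edge of $P$. Call the resulting feasible point $p'$. The new length of $P$ is at most $(N-1)\log\frac N{N-1}<2$. Only edges that start on $P$ change, and none grows by more than $\log N$.

Reroute $\pi_\omega$ along $P$ between its first and last vertices on $P$. By acyclicity, these vertices occur in the same order on both paths. Outside the new segment, at most one edge of the rerouted path starts on $P$. Hence
$$D_{p'}(\omega)\le D_p(\omega)-\sigma(\omega,P)+\lambda .$$
With $\eta=\mu\{\sigma\ge T\}$, minimality of $p$ gives
$$1\le\Phi(p')/\Phi(p)\le2^{\lambda/T}\,\mathbb E\,2^{-\sigma/T}\le2^{\lambda/T}(1-\eta/2).$$
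Therefore $\eta\le2(1-2^{-\lambda/T})\le2\lambda/T$. ∎

We now rescale the flows. At a vertex $v$, list the numbers $\sqrt Nf_e$ for the outgoing edges as $x_1\ge x_2\ge\cdots$, padded with zeros. The paths that use the $i$-th edge form *class* $i$ at $v$. Suppressing $v$ from the notation, put
$$y_i=\sum_{l\ge i}x_l,\qquad g=y_1^2-\sum_ix_i^2,\qquad H=\sum_ix_i\log\frac{y_1}{x_i}.$$
Let $\langle\cdot\rangle$ denote the sum over all vertices divided by $N$. The double sum in (5) equals $\sqrt N\langle H\rangle$.

Two independent paths split at $v$ with probability $g/N$, so (4) gives $\langle g\rangle\le1$. Directly from the definitions,
$$\max\{2x_1y_2,\ y_1y_2\}\le g\le2y_1y_2.\tag{6}$$

Call $v$ *regular* if $g\ge1/K$ and $y_1\le K$. Let $\langle\cdot\rangle'$ denote the sum over regular vertices divided by $N$. Let $\Gamma$ be the graph on $\Omega$ in which two pairs are adjacent when their paths split at a regular vertex. By (4), $\rho(\Gamma)=\langle g\rangle'$. Write $\tau=\tau(\Gamma)$.

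**Lemma 7.** $\tau=O(\lambda^{12}N^{-1/4})$.

*Proof:* Consider three pairwise adjacent paths. Any two of their three splitting vertices lie on a common path, so these vertices are linearly ordered by reachability, possibly with ties. At the cost of a factor $6$, label the paths so that the following splitting vertices occur in this order:

- $u_1$, where $\pi_1$ and $\pi_3$ split;
- $u_2$, where $\pi_1$ and $\pi_2$ split;
- $u_3$, where $\pi_2$ and $\pi_3$ split.

Suppose first that the segment of $\pi_3$ from $u_1$ to $u_3$ has length at least $T$. Let $P$ follow $\pi_1$ up to $u_2$ and then follow $\pi_2$. This path depends only on $\pi_1,\pi_2$, and it contains $u_1$ and $u_3$. Conditioning on $\pi_1,\pi_2$ and applying Lemma 6 bounds the probability of this case by $2\lambda/T$.

In the other case, condition on $\pi_1,\pi_3$, which determine $u_1$. By Lemma 6 and (6), an edge leaving a regular vertex has
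$$p_e\le1-\frac{y_2}{y_1}\le1-\frac g{2y_1^2}\le1-\frac1{2K^3},$$
so its length is at least $1/(2K^3)$. There are thus at most $2K^3T+1$ candidates for $u_3$ on $\pi_3$. The path $\pi_2$ leaves each candidate with probability at most $K/\sqrt N$. Altogether,
$$\tau\le6\left(\frac{2\lambda}T+\frac{(2K^3T+1)K}{\sqrt N}\right)=O(\lambda^{12}N^{-1/4}).\qquad∎$$

**Lemma 8.** We have $\langle g\rangle'\le\frac12+o(1)$ and
$$R:=\Bigl\langle\sum_{i\ge3}x_i\log i\Bigr\rangle'=o(1).$$

*Proof:* The first claim follows from Lemma 7 and Goodman's inequality. The second takes three steps.

*Step 1: the third class.* By Lemmas 1 and 7, an edge set of measure $o(1)$ meets every triangle of $\Gamma$. At a regular vertex with $x_3>0$, sample one path from each of the first three classes. These paths form a triangle, so at least one of its edges is deleted. Each product of two of these classes has measure at least $x_2x_3/N$. By the union bound, the deleted edges belonging to this vertex have measure at least $x_2x_3/N$.

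By (4), each edge of $\Gamma$ belongs to only one vertex. Hence $\langle x_3^2\rangle'\le\langle x_2x_3\rangle'=o(1)$, and
$$\langle x_3\rangle'=o(1).\tag{7}$$

*Step 2: classes of large index.* We prove that, for every integer $d\ge2$,
$$\langle y_{d+1}\rangle'\le2d^{-1/2}+2\tau^{1/6}.\tag{8}$$
In this step, $v$ ranges over the regular vertices with $y_{d+1}>0$. We may assume that there is one.

Merge the classes at $v$ into $d$ groups according to their indices modulo $d$. The sum of the $x_i$ in each group is at least $x_d+x_{2d}+\cdots\ge y_{d+1}/d$. Put $m_v=y_{d+1}/(d\sqrt N)$. For each group $r$, we can therefore choose a function $\psi_{v,r}:\Omega\to[0,1]$ that is supported on the group and has mean $m_v$. Define
$$W(\omega,\omega')=\sum_v\sum_{r\ne r'}\psi_{v,r}(\omega)\psi_{v,r'}(\omega').$$
By (4), at most one term is nonzero. Thus $0\le W\le1$, and $W$ vanishes off the edges of $\Gamma$. Its mean is
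$$\varrho=d(d-1)\sum_vm_v^2=(1-1/d)\,\langle y_{d+1}^2\rangle'.\tag{9}$$

Introduce
$$\deg(\omega)=\mathbb E_{\omega'}W(\omega,\omega')=(d-1)\sum_vm_v\sum_r\psi_{v,r}(\omega),$$
$$\beta_{v,r}(\omega)=\mathbb E_{\omega'}\bigl[W(\omega,\omega')\psi_{v,r}(\omega')\bigr]\in[0,m_v].$$
Let $B_v=\sum_r\mathbb E\beta_{v,r}$ and $Q=\mathbb E\deg^2\ge\varrho^2$. By symmetry of $W$, we have $B_v=\mathbb E[\deg\cdot\sum_r\psi_{v,r}]$, so $\sum_vm_vB_v=Q/(d-1)$.

Expand the last factor in $\mathbb E[W(\omega,\omega')W(\omega,\omega'')W(\omega',\omega'')]\le\tau$. This gives
$$\tau\ge\sum_v\mathbb E\sum_{r\ne r'}\beta_{v,r}\beta_{v,r'}\ge\sum_v(B_v^2-m_vB_v)\ge\frac Q{d-1}\left(\frac{dQ}\varrho-1\right).$$
The second inequality uses $\beta_{v,r}^2\le m_v\beta_{v,r}$ and Jensen's inequality. The third uses (9) and $\sum_v B_v^2\ge(\sum_v m_vB_v)^2/\sum_v m_v^2$.

If $\varrho\ge2/d$, the last expression is at least $\varrho^3/2$. Hence $\varrho\le\max\{2/d,(2\tau)^{1/3}\}$. By (9), $\langle y_{d+1}\rangle'\le\sqrt{2\varrho}$, and (8) follows.

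*Step 3: summation.* Fix an integer $J\ge2$. Use $x_i\le x_3$ for $3\le i\le2^J$. On each later block $2^j<i\le2^{j+1}$, use (8) with $d=2^j$. There are at most $N$ classes, so
$$R\le J2^J\langle x_3\rangle'+2\sum_{j\ge J}(j+1)2^{-j/2}+O(\lambda^2\tau^{1/6}).$$
The first and last terms tend to zero by (7) and Lemma 7. The middle term is arbitrarily small for large $J$. ∎

*Proof of Proposition 1:* By (5), it suffices to show that $\langle H\rangle\le1+o(1)$.

We first treat the vertices that are not regular. Separating the first class from the rest gives
$$H\le x_1\log\frac{y_1}{x_1}+y_2\log\frac{y_1}{y_2}+y_2\log N .$$
Lemma 2 and (6) give the first bound below, and $x_1\log(y_1/x_1)\le2y_2$ gives the second:
$$H\le\lambda\sqrt g,\qquad H\le y_2\bigl(\lambda+\log(y_1/y_2)\bigr).\tag{10}$$
If $g<1/K$, then $H\le\lambda^{-1/2}$. If $g\ge1/K$ and $y_1>K$, then (6) and $y_1\le\sqrt N$ give $y_2\le g/K$ and $y_1/y_2\le2NK$. In that case $H=O(g\lambda^{-2})$. Since $\langle g\rangle\le1$, these vertices contribute $o(1)$ to $\langle H\rangle$.

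At a regular vertex, separate the first class and then the second, using Lemma 2 both times. For the remaining classes use Gibbs' inequality, noting that $\sum_{i\ge3}i^{-2}\le1$. This yields
$$H\le2\sqrt{x_1y_2}+2\sqrt{x_2y_3}+2\sum_{i\ge3}x_i\log i .$$
By (6), $2\sqrt{x_1y_2}\le\sqrt{2g}$ and $\langle x_2\rangle'\le\langle\sqrt g\rangle'\le1$. Also $\langle y_3\rangle'\le R$. The Cauchy–Schwarz inequality and Lemma 8 now give
$$\langle H\rangle'\le\sqrt{2\langle g\rangle'}+2\sqrt R+2R\le1+o(1).\qquad∎$$

**Theorem 2.** Every graph with at most $N$ followers satisfying Assumptions 1 and 2 has
$$\kappa^*(\mathcal G)\le2^{(1+o(1))\sqrt N},$$
uniformly in the number of leaders and their factors. Conversely, for every $m\ge2$ there is an acyclic graph with $m$ leaders and $m(m-1)$ followers, each having two neighbors, for which $\kappa^*(\mathcal G)\ge2^{m-1}/m$.

Consequently, as $\min\{M,N\}\to\infty$, the maximum of $\kappa^*(\mathcal G)$ over graphs with at most $M$ leaders and at most $N$ followers is
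$$2^{(1+o(1))\min\{M,\sqrt N\}}.$$

*Proof:* For the upper bound, assume by Lemma 4 that $\mathcal G$ is acyclic. Apply Proposition 1 to the follower subgraph with its edges reversed, adding isolated vertices if necessary. Let $c_{ij}$ be the resulting probability of moving from follower $i$ to follower $j\in\mathcal N_i$. Put $c_{iq}=1$ for every leader $q\in\mathcal N_i$.

Consider the walk on the followers with these probabilities, which stops with whatever probability remains. The solution of (2) is
$$z_i^q=\sum_{t\in\mathbb F:\ q\in\mathcal N_t}\Pr\{\text{the walk from }i\text{ visits }t\}.$$
For $q\in\mathcal I_i$, this number lies between $2^{-(1+o(1))\sqrt N}$ and $N$. Lemma 3 gives the upper bound.

For the lower bound, build one ring module whose base agents are the $m$ leaders. Apply Lemma 5 with $\Lambda(z)=\sum_qz^q$. Then $\Pi_0=1$ and $\Pi_{m-1}\le(m\kappa)^{2m}$, so $m\kappa\ge2^{m-1}$.

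The final claim follows by taking $m=\min\{M,\lfloor\sqrt N\rfloor\}$ and using the upper bound of Theorem 1. ∎

**Remark 2.** The lower bounds in Theorems 1 and 2 use only that each weight vector is a real linear combination of the neighbors' weight vectors. They therefore also hold for signed and unnormalized gains. They hold as well for nonlinear protocols with scalar states and stationary leaders, provided that each follower's steady state is a differentiable function of its neighbors' steady states. In that case $w_i^q$ is the derivative of follower $i$'s steady state with respect to the position of leader $q$.

**Remark 3.** The design requires knowledge of the graph, and the minimization of $\Phi$ is not convex. A convex design loses at most a logarithmic factor in the exponent. Fix the paths by the tie-breaking rule alone, and minimize their largest length over the edge lengths $\ell_e$, subject to $\sum_e2^{-\ell_e}\le1$ at each vertex. Property (4) and the proof of (5) apply to these fixed paths for every $T>0$. Letting $T\to0$ and using (10) shows that the optimal value is at most $(\log N+2)\sqrt N$.

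**Remark 4.** A change of propensity factors needs no redesign. Suppose that the formation vectors obey $h_q(k+1)=Sh_q(k)$ with a common known $S$ of spectral radius at most one. Let $c_{ij}$ be row-normalized gains designed for equal factors. As in push-sum [8], run
$$\xi_i(k+1)=S\sum_jc_{ij}\xi_j(k),\qquad\varphi_i(k+1)=\sum_jc_{ij}\varphi_j(k),$$
with $\varphi_i(0)>0$, where leader $q$ sends $\xi_q=\vartheta_qh_q$ and $\varphi_q=\vartheta_q$. The follower block of $[c_{ij}]$ is Schur, so $\xi_i/\varphi_i-\sum_qw_i^qh_q\to0$ with the weights of Lemma 3. The distortion is the same for all factors, and no leader identifiers are transmitted.

### C. Several Observers per Follower

We finally interpolate between the single vector of Laplacian containment and the $M$ observers of [4].

**Definition 4** (Averaging Scheme). In an averaging scheme with $b$ observers, each follower is replaced by $b$ nodes. Each node may place nonnegative scalar gains on the nodes of the same follower, the nodes of neighboring followers, and neighboring leaders. The gains must be admissible, and (1) defines vectors $w_{i,1},\dots,w_{i,b}$. The weight vector of follower $i$ is a chosen convex combination of these vectors. Let $\kappa_b^*(\mathcal G)$ be the infimum of the resulting distortion.

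By the random walk interpretation, each $w_{i,c}$ is a convex combination of vectors held by the neighbors of $i$. The steady state in [4] corresponds to $b=M$, with every observer holding a unit vector.

**Theorem 3.** Let $1\le b<M$. For every graph with $M$ leaders satisfying Assumptions 1 and 2, and for all propensity factors,
$$\kappa_b^*(\mathcal G)\le2^{\lceil M/b\rceil-2}.$$
There is a finite acyclic graph with $M$ leaders on which, for equal factors,
$$\kappa_b^*(\mathcal G)\ge\frac1M\,2^{\lfloor(M-1)/(2b-1)\rfloor}.$$

*Proof:* For the upper bound, divide the leaders into $b$ groups of size at most $\lceil M/b\rceil$, and assign one observer to each group. Apply Theorem 1 to the subgraph formed by a group and the followers it reaches. A group with one leader has distortion one, and unused observers duplicate used ones. Each follower combines its observers so that the minimum of $w_i^q/\vartheta_q$ over its IFLs is the same in every group that reaches it. The overall distortion is then the largest distortion of a group.

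For the lower bound, put $d=2b$ and $t^*=\lfloor(M-1)/(d-1)\rfloor$. The claim is trivial if $t^*=0$. Let layer $0$ consist of the leaders. For $1\le t\le t^*$, consider every set of $d$ agents in layer $t-1$ whose IFL sets have the form
$$C\cup\{q_1\},\ \dots,\ C\cup\{q_d\},$$
with $q_1,\dots,q_d$ distinct and outside $C$. For each such set, add to layer $t$ a follower that hears exactly these agents. By induction, the IFL sets in layer $t$ are all the subsets of $\mathbb L$ of size $1+t(d-1)$.

Fix a scheme of finite distortion $\kappa$. For $q\in A$, define
$$s(A,q)=\min_{i:\ \mathcal I_i=A}\ \max_c\,w_{i,c}^q .$$
Then $s=1$ in layer $0$, and $s\ge1/(M\kappa)$ in every layer.

Let $A$ be an IFL set in layer $t\ge1$, let $U\subseteq A$ have $d$ elements, and put $C=A\setminus U$. For each $q\in U$, choose an agent $i_q$ attaining $s(C\cup\{q\},q)$. Some follower hears exactly these agents. Let $\gamma_{c,q}$ be the total coefficient that its observer $c$ places on the vectors of $i_q$, so that $\sum_q\gamma_{c,q}=1$. Leader $q$ reaches this follower only through $i_q$. Hence
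$$\sum_{q\in U}\frac{s(A,q)}{s(C\cup\{q\},q)}\le\sum_{q\in U}\max_c\gamma_{c,q}\le b=\frac d2 .$$
By concavity, the average logarithm of these $d$ ratios is at most $-1$.

Now average over uniformly random $A$, $U$ and $q\in U$. The pairs $(A,q)$ and $(C\cup\{q\},q)$ are uniformly distributed in their respective layers. The mean of $\log s$ therefore falls by at least one per layer. Thus $1/(M\kappa)\le2^{-t^*}$. ∎

**Remark 5.** Taking $b=\lceil M/\log M\rceil$ guarantees distortion at most $M$. Conversely, a guarantee of $M^{O(1)}$ on every graph requires $b=\Omega(M/\log M)$. Unlike the earlier lower bounds, this one uses the nonnegativity of the gains, and its network is not of polynomial size.

## IV. Illustrative Examples

Both examples are computed in closed form and use equal propensity factors.

First, place six leaders on a hexagon, and place five concentric rings of six followers inside it. Each follower hears two adjacent agents in the next ring outward. PFCC asks every innermost follower to give weight $1/6$ to each leader. Equal gains give a cyclic shift of
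$$\tfrac1{32}(1,5,10,10,5,1).$$
By Lemma 5, no choice of gains raises the smallest weight in the innermost ring above $1/32$. With $30$ leaders and $870$ followers, some leader receives weight at most $2^{-29}<2\times10^{-9}$ from a follower that should give it $1/30$, whatever the gains.

Second, take two leaders and $N=2k$ followers. Let $k$ followers hear only leader 2. The other $k$ form a chain starting from leader 1, and each of them also hears all of the first $k$ followers. With unit gains, the end of the chain gives leader 1 the weight $(k+1)^{-k}$. The distortion is $(k+1)^k-1=2^{\Theta(N\log N)}$. The gains constructed in Theorem 1 have distortion one on the same graph.

## V. Conclusions

This paper determined how far tuned Laplacian gains can replace the per-leader observers of PFCC on a fixed directed graph. The worst optimal distortion is exactly $2^{M-2}$ in terms of the leaders and $2^{(1+o(1))\sqrt N}$ in terms of the followers. Concentric rings attain the second exponent. Among averaging schemes with nonnegative scalar gains, polynomial distortion on every graph requires $\Theta(M/\log M)$ observers per follower.

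Three questions remain open: the size of the lower-order term in Theorem 2, which our use of triangle removal controls only weakly; the factor of about two between the exponents in Theorem 3; and the corresponding bounds for additive position error.

## References

[1] M. Ji, G. Ferrari-Trecate, M. Egerstedt, and A. Buffa, "Containment control in mobile networks," *IEEE Trans. Autom. Control*, vol. 53, no. 8, pp. 1972–1975, 2008.

[2] H. Liu, G. Xie, and L. Wang, "Necessary and sufficient conditions for containment control of networked multi-agent systems," *Automatica*, vol. 48, no. 7, pp. 1415–1422, 2012.

[3] M. Mazouchi, F. Tatari, B. Kiumarsi, and H. Modares, "Fully-heterogeneous containment control of a network of leader-follower systems," arXiv:2004.03725.

[4] A. Cao, F. Wang, and Z. Liu, "Propensity formation-containment control of fully heterogeneous multi-agent systems via online data-driven learning," arXiv:2503.11699.

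[5] U. A. Khan, S. Kar, and J. M. F. Moura, "Higher dimensional consensus: Learning in large-scale networks," *IEEE Trans. Signal Process.*, vol. 58, no. 5, pp. 2836–2849, 2010.

[6] H. Salami, B. Ying, and A. H. Sayed, "Belief control strategies for interactions over weakly-connected graphs," arXiv:1801.05479.

[7] S. Chatterjee and R. K. Kalaimani, "Distributed optimization of average consensus containment with multiple stationary leaders," arXiv:2203.16451.

[8] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003, pp. 482–491.

[9] S. Aksoy, F. Chung, and X. Peng, "Extreme values of the stationary distribution of random walks on directed graphs," arXiv:1602.01162.

[10] D. Coppersmith and M. Elkin, "Sparse sourcewise and pairwise distance preservers," *SIAM J. Discrete Math.*, vol. 20, no. 2, pp. 463–501, 2006.

[11] A. Abboud and G. Bodwin, "Reachability preservers: New extremal bounds and approximation algorithms," in *Proc. ACM-SIAM SODA*, 2018.

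[12] G. Bodwin, G. Hoppenworth, and O. Trabelsi, "Bridge girth: A unifying notion in network design," arXiv:2212.11944.

[13] A. W. Goodman, "On sets of acquaintances and strangers at any party," *Amer. Math. Monthly*, vol. 66, pp. 778–783, 1959.

[14] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai, vol. 18, 1978, pp. 939–945.

[15] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, pp. 145–151, 1991.
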